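# Quadratic Convergence from Branch Information with a Dimension-Bounded Number of Null Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a Newton method for continuous piecewise-smooth functions on $\mathbb R^n$ whose evaluation reveals the code of one active branch. In this setting Luo proved local linear convergence for functions that are locally a maximum of their branches and satisfy two regularity conditions. We replace these three hypotheses by growth of some order $p\ge2$. With derivatives of order $p-1$ the method converges Q-superlinearly, and with Lipschitz derivatives of order $p$ it converges Q-quadratically. It takes at most $pn$ null steps in the entire run, however many branches meet at the minimizer. For analytic branches, quadratic convergence holds near every local minimizer, isolated or not. A variant using higher derivatives squares the error with $n+1$ evaluations of the objective, which is optimal. We also give a globally convergent version.

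## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is continuous and is assembled from finitely many smooth branches by maxima, minima, absolute values or other rules. We adopt the functional encoding of Luo [20]: evaluating $f$ also reveals the code of an active branch, and that branch can afterwards be evaluated and differentiated on its own.

### 1.1 Motivation

Luo's rate theorem [20, Theorem 4.1] gives local linear convergence under three hypotheses: local max-representability, complementary positive-definiteness and dimension consistency. They exclude concave kinks, growth slower than quadratic, and non-isolated minimizers. Moreover, the bound on the inner loop of each iteration is the number of branches active at the minimizer, which is often exponential in $n$.

We show that neither these hypotheses nor an enumeration of the branches is needed. Our method maintains at most $n$ equations that vanish at the minimizer. It applies a Newton step to them and reads the code at the resulting point. Either this branch supplies a new equation, or the point is already accurate. The first event is called a *null step*. The results are as follows.

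1. Under growth of order $p$, there are at most $pn$ null steps in total, and the other steps converge Q-superlinearly (Theorem 3.1 and Corollary 3.1). Under Luo's hypotheses this needs only values and gradients, and at most $2n$ null steps.
2. With Lipschitz $p$-th derivatives, accuracy $\epsilon$ is reached in $pn+\lceil\log_2\log_2(1/\epsilon)\rceil$ iterations. Each uses one evaluation of $f$, at most $pn+2$ branches and $(n+1)^{O(p)}$ arithmetic operations.
3. For analytic branches, local minimality is the only hypothesis needed (Theorem 3.2).
4. With higher derivatives, $pn$ can be replaced by $n$, and the resulting query count is optimal (Theorem 4.1).

These results are local and assume exact arithmetic. The neighborhoods and rate constants depend on $f$, while the counts depend only on $n$, $p$ and $\epsilon$. Section 5 removes the need for a good starting point.

### 1.2 Review of related works

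Linear or nearly linear rates are known for maxima of strongly convex functions [11], under active-manifold assumptions [4], and under kink qualifications [10]. Zhang and Sra [24] and Lin and Zhang [19] obtain global linear rates for convex piecewise-smooth functions with quadratic growth, with bounds that increase with the number of pieces. Lewis and Pirani [16] establish a Goldstein-type growth property for nonconvex piecewise-$C^2$ functions with quadratic growth and regular active gradients. Manifold sampling [15] also makes use of the identity of active pieces.

Superlinear methods include the $\mathcal{VU}$-algorithm [22] and the bundle Newton method of Lewis and Wylie [17]. Charisopoulos and Davis [3] treat sharp minima with known optimal value, and their bundle size is bounded by the dimension. Degenerate nonlinear programs with explicit constraints are treated in [1, 14]. The closest result is due to Gebken and Ulbrich [6, 7], who prove R-superlinear convergence for max-type functions with growth of order $p$ by minimizing nonconvex higher-order models. Their oracle is weaker than ours because it reveals no codes, and their analysis of serious steps also covers infinite maxima.

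Differentiating equations along the kernel of their Jacobian is known as *deflation*. It goes back to Thom and Boardman [2] and was developed for singular roots in [18, 8, 12]. Non-isolated roots are treated in [13, 23], and the stabilization argument in Theorem 3.2 is akin to that of Hauenstein and Wampler [13]. These works start from a given system of equations. Our additions are the extraction of equations from branches revealed one at a time, the exchange rule that bounds the null steps, and the estimate showing that unseen branches can be ignored. Table 1 summarizes the comparison.

**Table 1.** Comparison of related works.

| Literature | Functions | Condition at the minimizer | Rate | Dependence on the number $N$ of branches |
|---|---|---|---|---|
| Luo [20] | locally max | two regularity conditions | linear | up to $N$ inner iterations per step |
| Zhang, Sra [24] | convex | quadratic growth | linear | one contraction per $N$ steps |
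| Lewis, Wylie [17] | finite max | strong second-order conditions | $N$-step quadratic | starts with a point on every piece |
| Gebken, Ulbrich [6] | max-type | growth of order $p$ | any R-order below $(q+1)/p$, with $q\ge p$ derivatives | up to $N$ subproblems per step |
| **This paper** | any continuous selection | growth of order $p$, or none if analytic | Q-quadratic | at most $pn$ null steps in total |

## 2 Encoding and branch equations

**Definition 2.1.** A continuous function $f$ is *encodable* if there are finitely many $C^1$ functions $f_\theta$ on open domains such that:

1. the set $\mathcal M(x)=\{\theta:f_\theta(x)=f(x)\}$ is nonempty for every $x$;
2. $\mathcal M(y)\subseteq\mathcal M(x)$ for all $y$ sufficiently near $x$;
3. a *query* at $x$ returns $f(x)$ and an arbitrary element $\operatorname{code}(x)\in\mathcal M(x)$;
4. once $\theta$ has been returned, one can test whether a point lies in the domain of $f_\theta$, and evaluate $f_\theta$ and its derivatives there.

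This asks for less than the setting of [20, Section 4], where the whole set $\mathcal M(x)$ is accessible. We call $x$ *stationary* if $0\in\operatorname{conv}\{\nabla f_\theta(x):\theta\in\mathcal M(x)\}$. Under the non-redundancy conditions of [20], this is Clarke stationarity [20, Proposition 2.1].

The following assumption is in force through Section 4.

**Assumption 2.1.** The point $x^*$ is a local minimizer of an encodable function $f$, and $p\ge2$ is an integer. Each $f_\theta$ with $\theta\in\mathcal M(x^*)$ is $C^{p-1}$ near $x^*$. Its derivatives of order $p-1$ are Lipschitz near $x^*$ and differentiable at $x^*$.

Write $f^*=f(x^*)$. Fix a nondecreasing function $\omega$, with $\omega(t)\ge t$ and $\omega(t)\to0$ as $t\to0$, such that each of these derivatives $g$ of order $p-1$ satisfies
$$|g(x^*+u)-g(x^*)-\langle\nabla g(x^*),u\rangle|\le\omega(\|u\|)\|u\|\tag{2.1}$$
for small $u$. If the $p$-th derivatives are Lipschitz, we take $\omega(t)=O(t)$. We say that $f$ has *growth of order $p$* if, for some $\mu>0$,
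$$f(x)\ge f^*+\mu\|x-x^*\|^p\quad\text{for all $x$ near $x^*$}.\tag{2.2}$$

**Proposition 2.1.** *The hypotheses of [20, Theorem 4.1] imply Assumption 2.1 and (2.2) with $p=2$.*

*Proof.* The branches there are twice differentiable and have Lipschitz gradients. The hypotheses also provide a set $\mathcal B\subseteq\mathcal M(x^*)$, called a complete basis, and positive weights $\lambda_\theta$ summing to one, such that:

- $\sum_{\mathcal B}\lambda_\theta\nabla f_\theta(x^*)=0$;
- $f\ge f_\theta$ near $x^*$ for $\theta\in\mathcal B$;
- for $\theta\in\mathcal B$, $\nabla^2f_\theta(x^*)$ is positive definite on $V^\perp$, where $V$ is the span of the gradients at $x^*$ indexed by $\mathcal B$.

If (2.2) fails, there are $t_i\downarrow0$ and unit vectors $u_i\to u$ with $f(x^*+t_iu_i)\le f^*+o(t_i^2)$. Then $\langle\nabla f_\theta(x^*),u\rangle\le0$ on $\mathcal B$, and positivity of the weights gives $u\in V^\perp$. Consequently
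$$f(x^*+t_iu_i)-f^*\ge\tfrac12t_i^2\sum_{\mathcal B}\lambda_\theta u^\top\nabla^2f_\theta(x^*)u+o(t_i^2),$$
where the sum is positive. This is a contradiction. ∎

**Example 2.1.** Let $n\ge3$, $c_i=x_i-x_1^2$ and
$$f(x)=\sum_{i=2}^n|c_i|-\frac12\Big|\sum_{i=2}^nc_i\Big|+x_1^4 .$$
At least $2^{n-1}$ branches are active at the origin, where $f$ has growth of order $4$ and of no smaller order. Concave kinks occur arbitrarily close to the origin, so $f$ is not locally a maximum of smooth functions. None of the earlier results in Table 1 applies. Our method takes at most $4n$ null steps.

We now describe the equations that the method uses.

**Definition 2.2.** An *expression of order at most $j$* is built by arithmetic operations from constants and the symbols $\partial^\alpha f_\theta$ with $|\alpha|\le j$. Its gradient is formed symbolically and has order at most $j+1$. It is *regular* if its branches belong to $\mathcal M(x^*)$ and its denominators are nonzero at $x^*$.

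The *computed value* of an expression at $x$ uses the exact derivatives of order at most $p-1$ at $x$. For the derivatives of order $p$ it uses approximations. We write $\eta$ for a bound on their deviation from the values $\partial^\alpha f_\theta(x^*)$. A regular expression is a smooth function of its symbols near their values at $x^*$, which gives the following facts.

**Observation 2.1.** Let $e$ be regular, and let $d=\|x-x^*\|$ and $\eta$ be small.

(a) If $e$ has order at most $p-2$, it has a Lipschitz gradient near $x^*$, equal to its symbolic gradient.

(b) If $e$ has order at most $p-1$, then $e(x)=e(x^*)+\langle\nabla e(x^*),x-x^*\rangle+O(\omega(d)d)$.

(c) If $e$ has order at most $p$, its computed value at $x$ is $e(x^*)+O(d+\eta)$.

**Definition 2.3.** A *branch system* $H$ consists of a reference code $\theta_0$ and a list of expressions, called equations. Each equation has a *level* $j\in\{1,\dots,p\}$ and order at most $j-1$. The system is *valid* if $\theta_0\in\mathcal M(x^*)$ and the equations are regular, vanish at $x^*$, and have linearly independent gradients there.

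Let $h_j$ be the vector of equations of level at most $j$, and let $h=h_p$. For a matrix $A$ of full row rank, put $A^\dagger=A^\top(AA^\top)^{-1}$. Then
$$\Pi_j=I-(Dh_j)^\dagger Dh_j$$
is the orthogonal projector onto $\ker Dh_j$, with $\Pi_j=I$ if $h_j$ is empty. For a branch $\theta$ and words $w$ over $\{1,\dots,n\}$, define
$$\varphi^\theta_\emptyset=f_\theta,\qquad \varphi^\theta_{wi}=\big(\Pi_{|w|+1}\nabla\varphi^\theta_w\big)_i .\tag{2.3}$$
If $H$ is valid and $\theta\in\mathcal M(x^*)$, induction shows that $\varphi^\theta_w$ is regular of order at most $|w|$ for $|w|\le p$.

The *contact order* of $\theta$ is the least $j\ge1$ such that $\varphi_w^\theta(x^*)\ne0$ for some word of length $j$. If there is no such $j\le p$, we call $\theta$ *$p$-flat*.

The *candidate* associated with $\theta$ and a word $w$ of length $j-1$ is
$$e^\theta_w=\begin{cases}f_\theta-f_{\theta_0},&j=1,\\ \varphi^\theta_w,&2\le j\le p.\end{cases}$$
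It is *admissible* if $\theta\in\mathcal M(x^*)$, $(\Pi_j\nabla e_w^\theta)(x^*)\ne0$, and $j$ equals either $1$ or the contact order of $\theta$. An admissible candidate vanishes at $x^*$.

**Example 2.2.** Let $f=|x_2-x_1^2|+x_1^4$ and $p=4$. Let $H$ contain only the difference of the two branches, at level $1$. Every $\Pi_j$ projects onto the direction $(1,2x_1)$. For either branch, $\varphi_1=4x_1^3/(1+4x_1^2)$ and $\varphi_{111}=24x_1+O(x_1^3)$. The contact order is $4$, and the admissible candidate $\varphi_{111}$ completes $H$ to a nonsingular system.

**Definition 2.4.** To *insert* an expression at level $j$ means the following. If $H$ has no equation of level greater than $j$, append the expression. Otherwise, substitute it for one such equation.

A *move* inserts an admissible candidate $e_w^\theta$ at level $|w|+1$ so that the result is valid. A system is *reachable* if it arises by moves from an empty list with $\theta_0\in\mathcal M(x^*)$.

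An inserted expression is never modified. In particular, it keeps the projectors with which it was created. The next lemma is the source of the bound on null steps.

**Lemma 2.1.** *Every admissible candidate for a valid system can be inserted by a move. Every sequence of moves has length at most $pn$, and only finitely many systems are reachable.*

*Proof.* Let $e$ be admissible at level $j$, and take all gradients at $x^*$. Then $\nabla e$ lies outside the span of the gradients of level at most $j$. Appending therefore preserves independence when no higher level is present.

Suppose a higher level is present. If $\nabla e$ is outside the span of all the gradients, any substitution works. Otherwise its expansion in these gradients has a nonzero coefficient on some equation of level greater than $j$. Substituting $e$ for that equation preserves independence.

Each move raises the nonnegative integer
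$$\sum_{e\in H}\big(p+1-\operatorname{level}(e)\big)$$
by at least one. A valid system has at most $n$ equations, so this integer is at most $pn$. Finally, each system permits only finitely many moves. ∎

From now on, $C$ denotes constants that depend only on $f$, $x^*$ and $p$. By Lemma 2.1, constants and neighborhoods can be chosen uniformly over all reachable systems.

## 3 A Newton method with branch information

Algorithm 1 carries out moves without knowing $x^*$, by treating computed values below a threshold $\tau$ as zero. Step 1 adds differences of branches until their gradients span the reference gradient. Step 2 is a Newton step, followed by corrections on the equations of lower level. Step 3 examines the branch found at the trial point.

> **Algorithm 1.** A Newton method with branch equations.
>
> **Input:** $x_0$, $p\ge2$ and $\tau>0$. Set $\theta_0=\operatorname{code}(x_0)$ and $m=\lceil\log_2p\rceil$. Start with no equations.
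>
> **For** $k=0,1,\dots$, with $x=x_k$:
>
> **Step 1.** Compute $v=(\Pi_1\nabla f_{\theta_0})(x)$. If $\|v\|>\tau$, let $\theta=\operatorname{code}(x-\tau v)$, call NullStep$(e^\theta_\emptyset,1)$ and end the iteration.
>
> **Step 2.** Let $A$ be the computed value of $Dh$ at $x$. Set
> $$y_0=x-A^\dagger h(x),\qquad y_{i+1}=y_i-Dh_{p-1}(y_i)^\dagger h_{p-1}(y_i)\quad(0\le i<m),$$
> and $y=y_m$. A step on an empty list leaves the point unchanged.
>
> **Step 3.** Let $\theta=\operatorname{code}(y)$. Among the words $wi$ of lengths $1,\dots,p$, find a shortest one for which the computed value of $|\varphi^\theta_{wi}|$ at $x$ exceeds $\tau$. If there is one, call NullStep$(e^\theta_w,|w|+1)$. Otherwise set $x_{k+1}=y$ (a *serious step*).
>
> **NullStep$(e,j)$.** Insert $e$ at level $j$. If a substitution is required, choose one that maximizes the computed value of $\det(Dh\,Dh^\top)$ at $x$ for the resulting list. Set $x_{k+1}=x$.

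**Proposition 3.1.** *While at most $pn$ null steps have occurred, an iteration uses one query, the derivatives of at most $pn+2$ branches at no more than $m+1$ points, and $(n+1)^{O(p)}$ arithmetic operations.*

*Proof.* The branches involved are $\theta_0$, one per earlier null step, and the current one. At each point, evaluate all equations ever inserted, in order of creation, using Taylor polynomials truncated at degree at most $p$. An expression of order $j$ is needed only to degree $p-j$, or $p-1-j$ at the correction points.

Each equation requires at most $p$ projectors and $p$ applications of (2.3). Step 3 involves at most $pn^p$ words. An operation on truncated polynomials costs $(n+1)^{O(p)}$, which gives the bound. ∎

We need three technical results. The first shows that a flat branch is nearly constant on the approximate solutions of $h=0$. It does not require $H$ to have $n$ equations.

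**Lemma 3.1.** *Let $H$ be reachable, let $G=Dh(x^*)$, and let $\theta\in\mathcal M(x^*)$ be $p$-flat. If $h_{p-1}(z)=0$ and $t=\|z-x^*\|$ is small, then*
$$|f_\theta(z)-f^*|\le Ct^{p-1}\big(\|G(z-x^*)\|+\omega(2t)t\big).$$

*Proof.* Put $b=\|G(z-x^*)\|+\omega(2t)t$. Proposition A.1 gives a $C^1$ curve $\gamma:[0,1]\to\{h_{p-1}=0\}$ from $x^*$ to $z$ with
$$\|\gamma'(s)\|\le Ct,\qquad\|\gamma(s)-x^*-s(z-x^*)\|\le Ct^2 .$$
In particular $\|\gamma(s)-x^*\|\le2t$. We prove by downward induction on $|w|\le p-1$ that
$$|\varphi^\theta_w(\gamma(s))-\varphi^\theta_w(x^*)|\le Ct^{p-1-|w|}b\qquad(0\le s\le1).\tag{3.1}$$

Let $|w|=p-1$. Flatness gives $(\Pi_p\nabla\varphi_w^\theta)(x^*)=0$, so $\nabla\varphi^\theta_w(x^*)=G^\top\lambda$ for some $\lambda$. By Observation 2.1(b), the left side of (3.1) is at most $\|\lambda\|\,\|G(\gamma(s)-x^*)\|+C\omega(2t)t\le Cb$.

Now let $|w|=j-1$ with $1\le j\le p-1$. Since $h_j\circ\gamma=0$, we have $\Pi_j(\gamma)\gamma'=\gamma'$. Observation 2.1(a) then gives
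$$\frac{d}{ds}\varphi^\theta_w(\gamma)=\big\langle(\Pi_j\nabla\varphi^\theta_w)(\gamma),\gamma'\big\rangle=\sum_i\varphi^\theta_{wi}(\gamma)\,\gamma_i' .$$
Each $\varphi^\theta_{wi}$ vanishes at $x^*$. By the induction hypothesis, the sum is at most $Ct^{p-j}b$ in absolute value. Integration proves (3.1). The case $w=\emptyset$ is the assertion. ∎

The second result shows that the trial point is very close to a point to which Lemma 3.1 applies.

**Lemma 3.2.** *Let $H$ be reachable, let $d=\|x-x^*\|$ and $\eta$ be small, and put $r=\|h(x)\|$. Then Step 2 is well defined, and*
$$r\le Cd,\qquad\|y-x\|\le Cr,\qquad\|y-y_0\|\le Cr^2 .$$
*Moreover, there is a point $z$ with*
$$h_{p-1}(z)=0,\qquad\|y-z\|\le Cd^{2p},\qquad\|G(z-x^*)\|\le C(\eta+\omega(d))d .$$

*Proof.* Observation 2.1 gives $r\le Cd$ and $\|A-G\|\le C(d+\eta)$. Hence $A$ has full row rank, $A(y_0-x)=-h(x)$ and $\|y_0-x\|\le Cr$. The rows of $A$ of level at most $p-1$ are exact, so $\|h_{p-1}(y_0)\|\le Cr^2$.

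Apply Proposition A.1 to $h_{p-1}$. It gives $\|y-y_0\|\le Cr^2$ and $\|h_{p-1}(y)\|\le Cr^{2^{m+1}}\le Cd^{2p}$. It also gives a zero $z$ within $Cd^{2p}$ of $y$. Finally,
$$G(y_0-x^*)=\big[G(x-x^*)-h(x)\big]+(G-A)(y_0-x)$$
has norm at most $C(\eta+\omega(d))d$, and $\|z-y_0\|\le Cd^2\le C\omega(d)d$. ∎

The third result shows that every threshold test gives the correct answer.

**Lemma 3.3.** *There is $\tau_0>0$ with the following property. If $H$ is reachable, $\tau\le\tau_0$, $\|x-x^*\|\le\tau^2$ and $\eta\le\tau^2$, then the iteration is well defined. A null step is a move. At a serious step, $\operatorname{code}(y)$ belongs to $\mathcal M(x^*)$ and is $p$-flat.*

*Proof.* The query point is within $C\tau$ of $x^*$. For small $\tau_0$, its code $\theta$ therefore belongs to $\mathcal M(x^*)$, and $f_\theta$ is defined at all points used.

Consider the quantities $\|\Pi_1\nabla f_{\theta_0}\|$ and $|\varphi_w^\theta|$ for $1\le|w|\le p$, together with the determinants that arise from inserting admissible candidates. Over all reachable systems and all $\theta\in\mathcal M(x^*)$, these form a finite family. Let $\Delta>0$ be a lower bound for those values at $x^*$ that are nonzero.

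Computed values differ from the values at $x^*$ by at most $C\tau^2$. Choose $\tau_0$ so that $C\tau^2<\tau<\Delta-C\tau^2$ whenever $\tau\le\tau_0$. A computed value then exceeds $\tau$ exactly when the value at $x^*$ is nonzero. This proves the assertion about serious steps. With Lemma 2.1, it also shows that NullStep performs a move whenever its argument is admissible. It remains to check admissibility.

Suppose the null step occurs in Step 1. Then $v^*=(\Pi_1\nabla f_{\theta_0})(x^*)$ has norm at least $\Delta$, and $x-\tau v=x^*-\tau v^*+O(\tau^2)$. Local minimality gives
$$f^*\le f_\theta(x-\tau v)=f^*-\tau\langle\nabla f_\theta(x^*),v^*\rangle+O(\tau^2).$$
Thus $\langle\nabla f_\theta(x^*),v^*\rangle\le C\tau$, whereas $\langle\nabla f_{\theta_0}(x^*),v^*\rangle=\|v^*\|^2\ge\Delta^2$. For small $\tau_0$ it follows that $\langle\nabla e^\theta_\emptyset(x^*),v^*\rangle<0$. Since $v^*$ lies in the range of $\Pi_1(x^*)$, the candidate is admissible.

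Suppose the null step occurs in Step 3. Then $v^*=0$, the number $j=|w|+1$ is the contact order of $\theta$, and $(\Pi_j\nabla\varphi^\theta_w)(x^*)\ne0$. For $j\ge2$ this is admissibility. For $j=1$ it is admissibility because $v^*=0$. ∎

We can now prove the main result. Write $d_k=\|x_k-x^*\|$, and let $\eta_k$ be the value of $\eta$ at iteration $k$.

**Theorem 3.1.** *Suppose Assumption 2.1 and (2.2) hold. There are $C_0,\tau_0>0$ such that the following holds whenever $\tau\le\tau_0$, $d_0\le\tau^2$ and $\eta_k\le\tau^2$ for all $k$. Algorithm 1 is well defined and takes at most $pn$ null steps. With $q_k=C_0(\eta_k+\omega(d_k))$, we have $q_k\le\frac12$, and every serious step satisfies*
$$d_{k+1}\le q_kd_k,\qquad f(x_{k+1})-f^*\le\mu(q_kd_k)^p\le q_k^p\,\big(f(x_k)-f^*\big).\tag{3.2}$$

*Proof.* We show by induction that $H$ is reachable and $d_k\le\tau^2$. By Lemma 3.3, a null step preserves both properties.

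Consider a serious step. Put $d=d_k$ and $\beta=(\eta_k+\omega(d))d$, so that $d^2\le\beta\le d$ for small $\tau_0$. Take $z$ from Lemma 3.2, and let $t=\|z-x^*\|$. Then
$$t\le Cd,\qquad\|y-z\|\le C\beta^p,\qquad\|G(z-x^*)\|\le C\beta .$$
The branch $\theta=\operatorname{code}(y)$ is $p$-flat, and $f(y)=f_\theta(y)$. Lemma 3.1 and the Lipschitz continuity of $f_\theta$ give
$$f(y)-f^*\le C\big(\beta^p+\beta t^{p-1}+\omega(2t)t^p\big).\tag{3.3}$$
On the other hand, (2.2) gives
$$t^p\le2^p\big(\|y-x^*\|^p+\|y-z\|^p\big)\le C\big(f(y)-f^*+\beta^p\big).$$

Substitute (3.3) into this inequality. For small $\tau_0$, the term containing $\omega(2t)$ can be absorbed on the left, leaving $t^p\le C(\beta^p+\beta t^{p-1})$. Either $t\le\beta$, or division by $t^{p-1}$ gives $t\le2C\beta$. In both cases (3.3) yields $f(y)-f^*\le C\beta^p$.

Choose $C_0$ so that this bound is at most $\mu(C_0\beta)^p$, and reduce $\tau_0$ so that $C_0(\tau_0^2+\omega(\tau_0^2))\le\frac12$. Applying (2.2) at $y$ and at $x_k$ gives (3.2) and completes the induction. Every null step is a move, so Lemma 2.1 bounds their number by $pn$. ∎

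**Corollary 3.1.** *Suppose Assumption 2.1 and (2.2) hold, and let $\tau$ be sufficiently small.*

*(a) Approximate the $p$-th derivatives by forward differences of the derivatives of order $p-1$. Let the increment start at $\sigma_0$ and be halved after each serious step. If $d_0\le\sigma_0$ and $3\omega(2\sigma_0)\le\tau^2$, then $x_k\to x^*$ and $f(x_k)\to f^*$ Q-superlinearly.*

*(b) Suppose the $p$-th derivatives are Lipschitz near $x^*$ and are evaluated exactly at $x_k$. If $d_0\le\tau^3$, then both convergences are Q-quadratic, and*
$$\|x_k-x^*\|\le2^{-2^{k-pn}}\qquad(k\ge pn).$$

*Proof.* (a) If $d_k\le\sigma_k$, then (2.1) bounds the error of each difference quotient by $\eta_k=3\omega(2\sigma_k)\le\tau^2$. Since $q_k\le\frac12$, the inequality $d_k\le\sigma_k$ persists. All but $pn$ steps are serious, so $\sigma_k\to0$ and $q_k\to0$.

(b) Inductively $\eta_k\le Cd_k\le\tau^2$, so $q_k\le Kd_k$ for some $K\ge1$. At serious steps, (3.2) and (2.2) give
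$$d_{k+1}\le Kd_k^2,\qquad f(x_{k+1})-f^*\le Cd_k^{2p}\le C'\big(f(x_k)-f^*\big)^2 .\tag{3.4}$$
For small $\tau$ we have $Kd_0\le\frac12$. Hence $Kd_k\le2^{-2^i}$ after $i$ serious steps, and $i\ge k-pn$. ∎

The differences in part (a) require $n$ additional evaluation points per iteration. By Proposition 2.1, part (a) with $p=2$ applies to every function covered by [20, Theorem 4.1], and it uses only values and gradients.

For analytic branches the growth condition can be dropped.

**Theorem 3.2.** *Let $x^*$ be any local minimizer of an encodable function whose branches in $\mathcal M(x^*)$ are real analytic near $x^*$. There is $p_0$ such that the following holds for each $p\ge p_0$, each sufficiently small $\tau$, and all $x_0$ in a neighborhood of $x^*$ depending on $p$ and $\tau$.*

*Algorithm 1 with exact derivatives takes at most $pn$ null steps and converges Q-quadratically to a local minimizer $\bar x$ with $f(\bar x)=f^*$. For every integer $N\ge1$,*
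$$\min_{k\le(pn+1)N}f(x_k)-f^*\le2^{-2^N}.$$

*Proof.* We first establish two claims.

*Claim 1. There is $p_0$ such that, for $p\ge p_0$ and any reachable system, a $p$-flat branch in $\mathcal M(x^*)$ is $p'$-flat for every $p'$.*

*Proof of Claim 1.* Allow arbitrary levels, and consider for each $\theta_0$ the tree of all sequences of moves. It is finitely branching, because each of the finitely many branches has at most one contact order. A move either lengthens the list, which happens at most $n$ times, or lowers the sum of the levels. Hence there is no infinite path, and the tree is finite by König's lemma.

Let $p_0\ge2$ bound $|w|+1$ for all candidates inserted in these finitely many trees. A branch of finite contact order $j\ge2$ supplies an admissible candidate with $|w|+1=j$. By Lemma 2.1 this candidate gives a move, so $j\le p_0$. This proves the claim.

*Claim 2. For $p\ge p_0$, a $p$-flat branch equals $f^*$ on $Z=\{h=0\}$ near $x^*$.*

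*Proof of Claim 2.* Apply Lemma 3.1 with any $p'>p$ in place of $p$, noting that $h_{p'-1}=h$. It gives $f_\theta(z)-f^*=O(\|z-x^*\|^{p'})$ on $Z$. Near $x^*$, the set $Z$ is an analytic manifold. The analytic function $f_\theta-f^*$ on $Z$ vanishes to infinite order at $x^*$, and hence vanishes near $x^*$. This proves the claim.

Fix $p\ge p_0$ and $\tau\le\tau_0$. Since $\eta\le C\|x-x^*\|$, Lemma 3.3 applies in a ball of some radius $R$ about $x^*$. After reducing $R$, there is $K\ge1$ such that every serious step from $x$ in this ball satisfies
$$\|h(x)\|\le K\|x-x^*\|,\qquad\|y-x\|\le K\|h(x)\|,$$
$$\|h(y)\|\le K\|h(x)\|^2,\qquad0\le f(y)-f^*\le K\|h(y)\|.$$
The first two inequalities come from Lemma 3.2. The third follows from $h(y_0)=O(r^2)$ and $\|y-y_0\|=O(r^2)$. The fourth follows from Claim 2 and the bound $\operatorname{dist}(y,Z)\le C\|h(y)\|$ of Proposition A.1.

Consider a run of consecutive serious steps starting at $u$, with $K^2\|u-x^*\|\le\frac12$. The system is fixed during the run. The quantity $K\|h\|$ at least halves at each step, and it is at most $2^{-2^i}$ after $i$ steps. The total distance travelled is at most $2K^2\|u-x^*\|$. There are at most $pn+1$ runs, so by induction these estimates apply throughout, provided that
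$$(1+2K^2)^{pn+1}d_0<\min\{R,\,1/(2K^2)\}.$$

Among the first $(pn+1)N$ iterations, some run has at least $N$ steps. This gives the stated bound.

The last run is infinite. It converges to a point $\bar x$ with $h(\bar x)=0$ and $f(\bar x)=f^*$, and $\bar x$ is a local minimizer because $f\ge f^*$ on the ball. In this run $\|x_k-\bar x\|\le2K\|h(x_k)\|\le C\|x_k-\bar x\|$. The quadratic decrease of $\|h(x_k)\|$ therefore gives Q-quadratic convergence. ∎

## 4 An enhanced algorithm and the optimal number of queries

The levels serve to keep the order of differentiation at $p$. If higher derivatives are available, substitutions can be avoided. Let **Algorithm 1′** be Algorithm 1 with exact derivatives, with every equation inserted at level $1$, and with no restriction on the order of an equation. Then $h_j=h$ and $\Pi_j=\Pi_1$ for all $j$, and every insertion appends. The orders of the equations can now accumulate, so the arithmetic bound of Proposition 3.1 is not claimed for this variant.

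For the lower bound we use the family
$$f^b(x)=\max\Big\{-\sum_{i=1}^nx_i-b_0,\ x_1-b_1,\ \dots,\ x_n-b_n\Big\},\qquad b\in\mathbb R^{n+1}.$$
Up to additive constants, these functions are translates of each other. The minimizer $x^b$ is sharp, with coordinates $x^b_i=b_i-\frac1{n+1}\sum_{j=0}^nb_j$.

**Theorem 4.1.** *(a) Suppose the branches in $\mathcal M(x^*)$ are $C^\infty$ near $x^*$. Then Corollary 3.1(b) and Theorem 3.2 hold for Algorithm 1′, under their respective hypotheses, with $n$ in place of $pn$. Under (2.2), at most $n+1$ queries produce a point $y$ with $\|y-x^*\|\le C\|x_0-x^*\|^2$.*

*(b) No deterministic method that starts at $0$ and makes at most $n$ queries can guarantee an output $y$ with $\|y-x^b\|\le\frac12\|x^b\|$ for all sufficiently small $b$. This holds even with unlimited access to the branches whose codes have been returned.*

*Proof.* (a) In the convergence proofs, the restriction on the order of an equation was used only through Observation 2.1. Every regular expression is now $C^\infty$ and is evaluated exactly. Hence all three parts of that observation hold at every order, with $\eta=0$ and $\omega(t)=O(t)$.

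The gradient of an admissible candidate is now independent of all current gradients. Thus Lemma 2.1 holds with $n$ in place of $pn$. The proofs of Lemmas 3.1–3.3, both theorems of Section 3 and Corollary 3.1(b) then apply unchanged.

If fewer than $n$ null steps precede the first serious step, at most $n+1$ queries are made, including the initial one. If $n$ null steps precede it, then $\Pi_1=0$. Step 3 must accept the trial point, so its query can be omitted.

(b) Let queries return the least active index, and run the method on $f^b$. Some index $i\in\{0,\dots,n\}$ is never returned. Increase $b_i$ to obtain $b'$. This lowers only branch $i$, so every returned value, code and branch is unchanged. The output $y$ is therefore unchanged.

In any neighborhood of $0$ we can choose $b$, and then the increase, so that $\|x^{b'}\|>3\|x^b\|$. The two guarantees would give $\frac12\|x^{b'}\|\le\|y\|\le\frac32\|x^b\|$, which is impossible. ∎

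Algorithm 1′ commutes with translations and with the addition of constants, so its guarantee is uniform over the family $f^b$. Thus $n+1$ is the exact worst-case number of queries needed to square the error.

## 5 A globally convergent algorithm

We now remove the need to choose $x_0$ and $\tau$. As in [7], the local method is attempted inside a descent method. The safeguard is a Goldstein step [9], computed by bisection as in [21, 5]. Proposition A.2 describes this procedure, which we call Descent$(x,\delta)$.

> **Algorithm 2.** A globalized method.
>
> **Input:** $x_1=x_0$, $p\ge2$, and an infinite set $\mathcal K$ of positive integers.
>
> **For** $k=1,2,\dots$, start with the trial set $\{x_k\}$.
>
> **Step 1.** If $k\in\mathcal K$, call Descent$(x_k,2^{-j})$ for $j=1,\dots,k$ until a call succeeds. Add the point it returns, if any.
>
> **Step 2.** Let $2^{\nu}$ be the largest power of $2$ dividing $k$. For each positive $\tau\in\{2^{-\nu},\|x_k-x_{k-1}\|^{1/3}\}$, run Algorithm 1 afresh from $x_k$, with exact derivatives, up to its first serious step. Abandon the run if an operation is undefined or more than $pn$ null steps occur. Add the resulting point $y$ if $f(y)\le f(x_k)-\|y-x_k\|^{p+1}$.
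>
> **Step 3.** Let $x_{k+1}$ minimize $f$ over the trial set.

Step 2 makes at most $2(pn+2)$ queries. We have no such bound for Step 1, but $\mathcal K$ may be arbitrarily sparse.

**Theorem 5.1.** *Let $f$ be encodable, with branches that have locally Lipschitz $p$-th derivatives. From any starting point, Algorithm 2 has the following properties.*

*(a) Every cluster point of $\{x_k\}_{k\in\mathcal K}$ is stationary.*

*(b) If some cluster point $x^*$ of $\{x_k\}$ satisfies (2.2), the whole sequence converges to $x^*$ Q-quadratically.*

*Proof.* Since $\delta^2/2\ge\delta^{p+1}$ for $\delta\le\frac12$, every iteration satisfies
$$f(x_{k+1})\le f(x_k)-\|x_{k+1}-x_k\|^{p+1}.$$
If a cluster point exists, $f(x_k)$ therefore decreases to a finite limit, and $\|x_{k+1}-x_k\|\to0$.

(a) Suppose a cluster point $\bar x$ along $\mathcal K$ is not stationary. By Definition 2.1 and continuity of the gradients, all convex combinations of active gradients at points near $\bar x$ have norm at least some $c>0$. Hence there is $j_0$ such that Descent$(x,2^{-j_0})$ succeeds for all $x$ near $\bar x$. Infinitely many iterations then reduce $f$ by at least $4^{-j_0}/2$, a contradiction.

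(b) All cluster points have value $f^*$. By (2.2), $x^*$ is the only cluster point in some closed ball about it. If the sequence did not converge, its vanishing steps would take it infinitely often through a fixed closed annulus in this ball. That would produce another cluster point in the ball. Thus $d_k\to0$. If some $d_k=0$, the sequence is constant from then on, so assume $d_k>0$ for all $k$.

Let $\tau_1>0$ be such that Corollary 3.1(b) applies to all $\tau\le\tau_1$. Call $k$ *good* if Step 2 uses a threshold in $[d_k^{1/3},\tau_1]$. Each value $2^{-\nu}$ is used infinitely often, so there are arbitrarily large good indices.

For a large good $k$, (3.4) provides a point $y$ with $f(y)-f^*\le Cd_k^{2p}$ and $\|y-x_k\|\le2d_k$. This point is added to the trial set, because
$$f(x_k)-f(y)\ge\mu d_k^p-Cd_k^{2p}\ge(2d_k)^{p+1}.$$
Therefore $\mu d_{k+1}^p\le f(x_{k+1})-f^*\le Cd_k^{2p}$, and so $d_{k+1}\le C'd_k^2\le d_k/2$. It follows that
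$$d_{k+1}\le\|x_{k+1}-x_k\|\le\tau_1^3 ,$$
so $k+1$ is good. By induction, the quadratic estimate holds for all large $k$. ∎

## 6 Conclusion

Functional encoding permits fast local convergence without a max structure and without regularity of the active gradients. Growth of finite order suffices, and for analytic branches even that is unnecessary. The number of null steps is bounded independently of the number of branches.

This study is theoretical. The method is aimed at small $p$, and the behavior of its threshold tests in floating-point arithmetic remains to be examined. We do not know whether $n+1$ queries suffice when only derivatives of order $p$ are available, or whether Theorem 5.1(b) extends to the non-isolated minimizers of Theorem 3.2.

## Appendix A Auxiliary results

Both results below are standard. We include proofs for completeness.

**Proposition A.1.** *Let $g$ have a Lipschitz Jacobian near $x^*$, with $g(x^*)=0$ and $Dg(x^*)$ of full row rank.*

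*(a) For $u$ near $x^*$, the point $u^+=u-Dg(u)^\dagger g(u)$ satisfies $\|u^+-u\|\le C\|g(u)\|$ and $\|g(u^+)\|\le C\|g(u)\|^2$. Moreover, $g$ has a zero within $C\|g(u)\|$ of $u$.*

*(b) If $g(z)=0$ and $t=\|z-x^*\|$ is small, there is a $C^1$ curve $\gamma:[0,1]\to\{g=0\}$ from $x^*$ to $z$ with $\|\gamma'(s)\|\le Ct$ and $\|\gamma(s)-x^*-s(z-x^*)\|\le Ct^2$.*

*Proof.* (a) The matrices $Dg(u)^\dagger$ are bounded near $x^*$, and $g(u)+Dg(u)(u^+-u)=0$. Taylor's formula gives the two inequalities. When the step is iterated, the residual at least halves each time. The step lengths therefore sum to at most $2C\|g(u)\|$, and the limit is a zero.

(b) Let $T=\ker Dg(x^*)$. By the implicit function theorem, the zero set is locally $\{x^*+v+\psi(v):v\in T\}$, where $\psi$ is $C^1$, takes values in $T^\perp$, and vanishes at $0$. Since $Dg(x^*)\psi(v)=O(\|v\|^2)$, we have $\|\psi(v)\|\le C\|v\|^2$. Write $z=x^*+v+\psi(v)$, where $\|v\|\le t$, and take $\gamma(s)=x^*+sv+\psi(sv)$. ∎

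**Proposition A.2.** *For encodable $f$ there is a finite procedure* Descent$(x,\delta)$ *with one of two outcomes. It either succeeds, returning $x^+$ with $\|x^+-x\|=\delta$ and $f(x^+)\le f(x)-\delta^2/2$, or it finds a vector of norm at most $\delta$ in*
$$\operatorname{conv}\{\nabla f_\theta(u):\|u-x\|\le\delta,\ \theta\in\mathcal M(u)\}.$$

*Proof.* Start with $W=\{\nabla f_{\operatorname{code}(x)}(x)\}$. Let $g$ be the shortest vector in $\operatorname{conv}W$, and stop if $\|g\|\le\delta$. Otherwise put $v=g/\|g\|$ and $\chi(s)=f(x-sv)+s\|g\|/2$. If $\chi(\delta)\le\chi(0)$, return $x-\delta v$.

If $\chi(\delta)>\chi(0)$, bisect $[0,\delta]$, always keeping an interval $[a,b]$ with $\chi(a)<\chi(b)$. Stop when the branch returned at an endpoint has a gradient $g'$ there with $\langle g',v\rangle\le\frac34\|g\|$. Add $g'$ to $W$ and repeat.

Suppose a bisection does not stop, and let its intervals shrink to $c$. Eventually the branches returned at both endpoints are also active at $x-cv$. We have $\chi(a)<\chi(c)$ or $\chi(c)<\chi(b)$. Apply the mean value theorem to the branch $\theta$ of the corresponding endpoint. It gives an intermediate point at which $\langle\nabla f_\theta,v\rangle<\frac12\|g\|$. By continuity of the finitely many gradients, that endpoint passes the stopping test once the interval is short enough. This is a contradiction.

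Finally, every $g''\in W$ satisfies $\langle g'',v\rangle\ge\|g\|$. The new vector $g'$ is therefore at distance more than $\delta/4$ from all earlier ones. Active gradients are bounded on the closed ball, so only finitely many vectors can be added. ∎
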